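# A sharp stability threshold for adjoint-free additive decomposition of weakly coercive problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when a discrete problem that is a sum of $m$ weakly coercive subproblems can be solved at a dimension-independent rate from black-box products and solves with the subproblems, without their adjoints. Suppose that all one knows are inf-sup constants $a_i$ and continuity constants $b_i$ for the subproblems, and an inf-sup constant $\gamma$ for their sum. Then such a rate is attainable if and only if

$$\gamma>\min\Big\{\sum_i(b_i-a_i),\ \min_j\Big(\sum_{i\ne j}b_i-a_j\Big)\Big\}.$$

Above this threshold an explicit stationary iteration converges geometrically. At and below it, for fixed $m$, every algorithm needs in the worst case a number of calls proportional to the dimension, even if it is adaptive and randomized. We also find the exact threshold when adjoints are available for some of the subproblems. An application gives constant-coefficient elliptic systems that attain any positive threshold, and on which Krylov methods built from these calls stagnate for a number of steps that grows under refinement.

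*Keywords:* Additive decomposition, weakly coercive problems, adjoint-free methods, query complexity, lower bounds.

## 1. Introduction

We determine how much stability an additive decomposition must have before solvers for its parts can be assembled, without adjoints, into a mesh-independent solver for the whole. The question comes from the framework of Bochev and Ridzal [1]. They split a weakly coercive form into weakly coercive subforms, reconnect these through a virtual control, and show that the resulting optimization problem needs no control penalty. The Lagrange multipliers then vanish. This removes the adjoint solves required by their earlier method [2] and leaves a GMRES iteration that involves only the subproblems. For the Oseen equations they observe mesh-independent iteration counts.

The quantitative hypotheses of that framework are inf-sup and continuity bounds. Let $a_i$ and $b_i$ be these bounds for the $i$-th subproblem, and let $\gamma$ be the inf-sup bound for the sum. We prove that these data guarantee a dimension-independent, adjoint-free, black-box solver exactly when $\gamma$ exceeds

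$$\gamma_*=\min\Big\{\sum_{i=1}^m(b_i-a_i),\ \min_j\Big(\sum_{i\ne j}b_i-a_j\Big)\Big\}.\tag{1}$$

If $\gamma\le\gamma_*$ and $m$ is fixed, there is a distribution of problems of dimension $N$ on which $o(N)$ calls leave the mean square relative residual at least $1-o(1)$. No choice of objective, controls or outer iteration avoids this, nor does any preconditioner assembled from the same calls.

The result has two further consequences. First, decompositions into two terms, to which the analysis in [1] is confined, are not representative. If all subproblems have the constants $a\le b$, with $b\le 2a$, then $\gamma_*=b-a$ for two terms, but $\gamma_*=m(b-a)$ for $m\ge3$ terms. Second, each adjoint has an exact value: supplying it for the $i$-th subproblem deletes $b_i-a_i$ from the first sum in (1) and changes nothing else.

The closest earlier work concerns a single matrix accessed through products. GMRES can stagnate completely on an orthogonal matrix [3]. Dereziński, Epperly and Meyer [4] proved that every randomized algorithm without transposed products needs $\Omega(N)$ products on a random orthogonal matrix. Chen et al. [5] determined the corresponding complexity for normal matrices whose spectrum avoids a sector, and other limitations of transpose-free computation appear in [6].

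These bounds do not cover subproblem solvers, which can reveal the missing transpose. For instance, a solve with an orthogonal matrix *is* a transposed product. Our main task is to construct decompositions whose solvers reveal nothing more than forward products do, for all constants up to the exact point where this becomes impossible. The random matrix argument of [4] then applies.

We also draw on some older ideas. One of our two iterations is a Landweber method with an unmatched transpose; see [7]. The $2\times2$ blocks in the construction are of the kind used in the dilation theory of operators with singular values in a given interval [8]. The second term in (1) was suggested by the theory of sums of unitaries [9], where its value $m-2$ for $a_i=b_i=1$ is a familiar constant.

Section 2 specifies the problem class and the admissible algorithms. Section 3 gives the iterations that work above the threshold. The main construction is in Section 4, and Section 5 derives the threshold theorem from it. Section 6 realizes the construction by elliptic systems.

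## 2. Abstract setting

Fix $m\ge2$ and constants $0<a_i\le b_i$, $i=1,\dots,m$. We consider bilinear forms on real trial and test spaces of the same finite dimension $N$, such as finite element spaces. In orthonormal bases the decomposed problem reads

$$Bu=f,\qquad B=B_1+\dots+B_m,\qquad B_i\in\mathbb R^{N\times N}.\tag{2}$$

Vector norms are Euclidean and matrix norms are spectral. Set $\beta=\sum_i b_i$. For $0<\gamma\le\beta$, let $\mathcal C_N(\gamma)$ be the set of tuples $(B_1,\dots,B_m)$ such that

$$a_i\|x\|\le\|B_ix\|\le b_i\|x\|,\qquad \|Bx\|\ge\gamma\|x\|\qquad\forall x\in\mathbb R^N,\ \forall i.\tag{3}$$

These are the discrete weak coercivity and continuity conditions. In the notation of [1], $a_i$, $b_i$ and $\gamma$ correspond to $\gamma_{i1}$, $\gamma_{i2}$ and $\gamma_{01}$. We impose no continuity bound on $B$ beyond the automatic one, $\|B\|\le\beta$.

Let $J\subset\{1,\dots,m\}$ list the subproblems whose adjoints are available. A *$J$-algorithm* receives $f$ and the constants, and learns about the matrices through the *calls*

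$$x\mapsto B_ix,\quad x\mapsto B_i^{-1}x\quad(1\le i\le m),\qquad x\mapsto B_i^Tx,\quad x\mapsto B_i^{-T}x\quad(i\in J).\tag{4}$$

It may choose the calls and their arguments adaptively and at random. Between calls it may perform any measurable computation in exact arithmetic, so that operations with Gram matrices, in particular, are free. Finally it returns a vector $\hat u$.

For example, the solver in [1] applies GMRES to $B_1(B_1^{-1}+B_2^{-1})\theta=-f$ and recovers the state as $-B_2^{-1}\theta$. This is a $J$-algorithm with $J=\emptyset$. The method in [2] has $J=\{1,2\}$.

We write $y_i=b_i-a_i$ and $w_i=a_i+b_i$, and define

$$\delta_J=\sum_{i\notin J}y_i,\qquad \gamma_J=\min\{\delta_J,\ \beta-\max_j w_j\}.\tag{5}$$

Thus $\gamma_\emptyset=\gamma_*$. The number $\gamma_J$ may be zero or negative, in which case every admissible $\gamma$ exceeds it.

## 3. Iterative solution above the threshold

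For each term in the minimum (5) we give a preconditioner $P$, applicable through the calls (4), for which the iteration

$$u^{l+1}=u^l+P(f-Bu^l),\qquad u^0=0,\tag{6}$$

contracts the residual. Throughout this section (3) holds.

The first preconditioner treats each solver as an approximate adjoint. If a matrix $A$ has its singular values in $[a,b]$, then

$$\|A-ab\,A^{-T}\|\le b-a.\tag{7}$$

This follows from the singular value decomposition, since $|s-ab/s|\le b-a$ for $s\in[a,b]$.

**Lemma 1.** *Assume that $\gamma>\delta_J$, and let*

$$P=\beta^{-2}Q,\qquad Q=\sum_{i\in J}B_i^T+\sum_{i\notin J}a_ib_iB_i^{-1}.$$

*Then $\|I-BP\|^2\le1-(\gamma^2-\delta_J^2)/\beta^2$.*

*Proof.* By (7), $\|B^Tx-Qx\|\le\delta_J\|x\|$. Squaring and using $\|B^Tx\|\ge\gamma\|x\|$ gives

$$2x^TBQx\ge(\gamma^2-\delta_J^2)\|x\|^2+\|Qx\|^2.$$

Since $\|BQx\|\le\beta\|Qx\|$, we obtain

$$\|x-BPx\|^2\le\|x\|^2-2\beta^{-2}x^TBQx+\beta^{-2}\|Qx\|^2\le\Big(1-\frac{\gamma^2-\delta_J^2}{\beta^2}\Big)\|x\|^2.\qquad\square$$

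The second preconditioner approximately inverts a matrix on the segment from $B_j$ to $B$.

**Lemma 2.** *Assume that $\gamma>\beta-w_j$ for some $j$, so that $\kappa=(\beta-b_j)/(a_j+\gamma)<1$. Let $t=a_j/(a_j+\gamma)$, choose an integer $L$ with $\kappa^L\le(1-\kappa)/4$, and set*

$$E=-t(B-B_j)B_j^{-1},\qquad P=(1-\kappa^2)B_j^{-1}\sum_{l=0}^{L-1}E^l.$$

*Then $\|I-BP\|\le(1+\kappa)/2$.*

*Proof.* Let $K=(1-t)(B-B_j)B^{-1}$. From $\|B-B_j\|\le\beta-b_j$ we get $\|E\|\le\kappa$ and $\|K\|\le\kappa$. Moreover $(I-E)B_j=(I-K)B$, and so

$$BP=(1-\kappa^2)(I-K)^{-1}(I-E^L).$$

The matrix $R=I-(1-\kappa^2)(I-K)^{-1}=(\kappa^2I-K)(I-K)^{-1}$ has norm at most $\kappa$, because

$$\kappa^2\|x-Kx\|^2-\|\kappa^2x-Kx\|^2=(1-\kappa^2)\big(\kappa^2\|x\|^2-\|Kx\|^2\big)\ge0.$$

Hence $\|I-BP\|=\|R+(I-R)E^L\|\le\kappa+2\kappa^L\le(1+\kappa)/2$. $\square$

## 4. Extremal decompositions

We now hide an arbitrary invertible contraction $Y$ inside a decomposition. Every $B_i$ and every $B_i^{-1}$ will be an affine function of $Y$, whereas $B^{-1}$ will contain $Y^{-1}$.

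**Remark 1.** *Two special cases show the idea. Let $Y$ be orthogonal. For two subproblems with the same constants $a<b$, put $p=\sqrt{ab}$, $y=b-a$ and*

$$B_1=\begin{bmatrix}pI&yY\\0&pI\end{bmatrix},\qquad B_2=\begin{bmatrix}-pI&0\\yI&-pI\end{bmatrix}.$$

*For three subproblems with $a_i=1$ and $b_i=2$, let $e_i$ be the coordinate vectors of $\mathbb R^3$, let $e=(1,1,1)^T/\sqrt3$, and put*

$$B_i=(2I-3e_ie_i^T)\otimes I+ee^T\otimes(Y-I).$$

*In both cases $B$ is $\gamma_*$ times an orthogonal matrix.*

For unequal constants we combine several building blocks by a convexity argument.

### 4.1. Cells and their loads

A *cell* of dimension $d$ consists of matrices $G_1,\dots,G_m\in\mathbb R^{d\times d}$ and a unit vector $e\in\mathbb R^d$ such that

- **(C1)** the singular values of $G_i$ lie in $[a_i,b_i]$ for every $i$;
- **(C2)** $G_ie-a_ib_iG_i^{-T}e=y_ie$ for every $i$;
- **(C3)** $G=\sum_iG_i$ is symmetric and $G\ge\gamma_*I$.

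Condition (C2) says that the bound (7) is attained on the same vector for all subproblems. The *load* of the cell is the vector $s\in\mathbb R^m$ with entries $s_i=b_i-e^TG_ie$. We seek a cell whose load is $a=(a_1,\dots,a_m)$.

Loads can be averaged. Given cells with vectors $e^{(k)}$ and convex weights $\theta_k$, take the direct sums of their matrices and the vector $\bigoplus_k\sqrt{\theta_k}\,e^{(k)}$. The result is a cell whose load is the corresponding convex combination.

We will repeatedly use the identity

$$H-a_ib_iH^{-1}=y_iI\qquad\text{for symmetric $H$ with spectrum in }\{b_i,-a_i\}.\tag{8}$$

In the next two lemmas we assume that

$$a_i<b_i\quad\forall i,\qquad\max\Big\{\sum_ia_i,\ \max_iw_i\Big\}=1.\tag{9}$$

Then $\gamma_*=\beta-1$ and $2a_i<w_i\le1$. For $S\subset\{1,\dots,m\}$ we write $w(S)=\sum_{i\in S}w_i$ and $S^c=\{1,\dots,m\}\setminus S$. We also introduce the slack variables

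$$a_0=1-\sum_{i=1}^ma_i\ge0,\qquad s_0=1-\sum_{i=1}^ms_i.$$

**Lemma 3.** *Assume (9) and $w(S)\ge1$. There is a cell of dimension $m$ whose load is nonnegative, is supported in $S$, and has sum $1$.*

*Proof.* For unit vectors $v_i\in\mathbb R^m$, $i\in S$, consider the largest eigenvalue of $Z=\sum_{i\in S}w_iv_iv_i^T$. It is at most $1$ when the vectors are orthogonal, and equals $w(S)\ge1$ when they coincide. By continuity it equals $1$ for some choice. Let $e$ be a corresponding unit eigenvector.

Set $G_i=b_iI-w_iv_iv_i^T$ for $i\in S$, and $G_i=b_iI$ otherwise. These symmetric matrices have spectrum in $\{b_i,-a_i\}$, which gives (C1) and, by (8), (C2). Also $G=\beta I-Z\ge(\beta-1)I$. The load is $w_i(v_i^Te)^2$ on $S$ and zero elsewhere, and its sum is $e^TZe=1$. $\square$

For the remaining sets $S$ we use nonsymmetric matrices whose skew parts cancel.

**Lemma 4.** *Assume (9) and $w(S)<1$. There is a cell of dimension at most $m+1$ whose load satisfies*

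$$s_i=w_i\quad(i\in S),\qquad s_i\le2a_i\quad(i\in S^c\cup\{0\}).$$

*Proof.* Let $\rho=1-w(S)-2a_0$. If $\rho\le0$, take the one-dimensional cell with $G_i=-a_i$ on $S$ and $G_i=b_i$ on $S^c$. It has $G=\beta-w(S)>\gamma_*$, load $w_i$ on $S$ and zero on $S^c$, and $s_0=1-w(S)\le2a_0$.

Assume now that $\rho>0$. We first choose the load. Since

$$2\sum_{i\in S^c}a_i\ge2-2a_0-w(S)=1+\rho,$$

there are numbers $0<\alpha_i\le2a_i$, $i\in S^c$, with sum $1+\rho$. As $\alpha_i<w_i\le1$, the function

$$\phi_i(s)=\frac{\alpha_i-s}{w_i-s}\cdot\frac{1-\alpha_i+s}{s}$$

is a continuous decreasing bijection from $(0,\alpha_i)$ onto $(0,\infty)$. Therefore $\sum_{i\in S^c}\phi_i^{-1}(\lambda)$ takes every value in $(0,1+\rho)$. Choose $\lambda>0$ for which it equals $\rho$, and set

$$s_i=\phi_i^{-1}(\lambda),\qquad x_i=\alpha_i-s_i,\qquad\eta_i=\sqrt{s_i(w_i-s_i)}\qquad(i\in S^c).$$

Then $0<x_i<1$, and

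$$\sum_{i\in S^c}x_i=1,\qquad x_i(1-x_i)=\lambda\eta_i^2,\qquad y_i+s_i\le1-x_i.\tag{10}$$

The last inequality holds because $y_i+\alpha_i\le w_i\le1$.

Next we choose directions. In $\mathbb R^{S^c}$, let $\Pi$ be the orthogonal projection onto the orthogonal complement of the unit vector $(\sqrt{x_i})_i$. The vectors $h_i=\Pi e_i/\sqrt{1-x_i}$ have unit length, and (10) yields

$$\sum_{i\in S^c}\eta_ih_i=0,\qquad\sum_{i\in S^c}(y_i+s_i)h_ih_i^T\le\sum_{i\in S^c}(1-x_i)h_ih_i^T=\Pi\le I.\tag{11}$$

On $\mathbb R\oplus\mathbb R^{S^c}$ take $e=(1,0)$ and

$$G_i=\begin{bmatrix}-a_i&0\\0&b_iI\end{bmatrix}\quad(i\in S),\qquad G_i=\begin{bmatrix}b_i-s_i&\eta_ih_i^T\\-\eta_ih_i&b_iI-(y_i+s_i)h_ih_i^T\end{bmatrix}\quad(i\in S^c).$$

For $i\in S$, conditions (C1) and (C2) hold as in Lemma 3. For $i\in S^c$, the matrix $G_i$ equals $b_iI$ on the orthogonal complement of $e$ and $h_i$. On their span it equals $\Sigma H_i$, where

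$$\Sigma=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad H_i=\begin{bmatrix}b_i-s_i&\eta_i\\\eta_i&s_i-a_i\end{bmatrix}.$$

The matrix $H_i$ has trace $b_i-a_i$ and determinant $-a_ib_i$, so its eigenvalues are $b_i$ and $-a_i$. This proves (C1). By (8), $\Sigma H_i-a_ib_i(\Sigma H_i)^{-T}=y_i\Sigma$, which proves (C2).

By (11), the off-diagonal blocks of $G$ vanish, and its lower diagonal block is symmetric and at least $(\beta-1)I$. Its upper entry is $\beta-w(S)-\rho=\beta-1+2a_0$. Thus (C3) holds. The load is $w_i$ on $S$ and $s_i<\alpha_i\le2a_i$ on $S^c$, and $s_0=2a_0$. $\square$

**Proposition 1.** *For all constants $0<a_i\le b_i$ there is a cell of dimension at most $(m+1)^2$ with load $a$.*

*Proof.* Suppose first that $a_i<b_i$ for all $i$. After scaling, (9) holds. For every $S$ take the cell supplied by Lemma 3 or Lemma 4, and add the scalar cell $G_i=b_i$, whose load is zero.

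We claim that $a$ lies in the convex hull of these finitely many loads. By the separation theorem it suffices to find, for each $\ell\in\mathbb R^m$, one of them with $\ell^Ts\ge\mu$, where $\mu=\ell^Ta$.

If $\mu\le0$, the zero load works. If $\mu>0$, let $S=\{i:\ell_i\ge\mu\}$. When $w(S)\ge1$, the load from Lemma 3 is a probability vector on $S$, so $\ell^Ts\ge\mu$.

When $w(S)<1$, use Lemma 4 and put $\ell_0=0$. For $0\le i\le m$ we then have $s_i\ge2a_i$ wherever $\ell_i\ge\mu$, and $s_i\le2a_i$ wherever $\ell_i<\mu$. Since $\sum_{i=0}^ms_i=\sum_{i=0}^ma_i=1$,

$$\ell^Ts-\mu=\sum_{i=0}^m(\ell_i-\mu)s_i\ge2\sum_{i=0}^m(\ell_i-\mu)a_i=0.$$

This proves the claim. By Carathéodory's theorem, $a$ is a convex combination of at most $m+1$ of the loads. Averaging the corresponding cells gives the required cell.

In general, apply this result with $b_i+1/l$ in place of $b_i$ and let $l\to\infty$. Along a subsequence the dimension is constant, and the vectors, the matrices and their inverses converge. Since $\gamma_*$ is continuous in the constants, the limit is a cell with load $a$. $\square$

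### 4.2. Embedding an arbitrary linear system

**Theorem 1.** *Assume that $\gamma_J>0$. There are an integer $d\le(2m+1)^2$, matrices $G_i\in\mathbb R^{d\times d}$, nonzero vectors $e,\xi\in\mathbb R^d$, and numbers $t_i\ge0$ with $t_i=0$ for $i\in J$, that have the following property. For every $n$ and every invertible $Y\in\mathbb R^{n\times n}$ with $\|Y\|\le1$, the matrices*

$$B_i=G_i\otimes I+t_i\,ee^T\otimes(Y-I)\tag{12}$$

*form a tuple in $\mathcal C_{dn}(\gamma_J/\|Y^{-1}\|)$ and satisfy*

$$B_i^{-1}=G_i^{-1}\otimes I-t_i\,G_i^{-1}ee^TG_i^{-1}\otimes(Y-I),\tag{13}$$

$$(\xi^T\otimes I)B=Y(e^T\otimes I).\tag{14}$$

*Proof.* Consider first $J=\emptyset$, and write $\delta=\delta_\emptyset\ge\gamma_*>0$. Take the cell from Proposition 1. Its load gives $e^TG_ie=y_i$, and then (C2) gives

$$e^TG_i^{-1}e=0.\tag{15}$$

Set

$$\xi=G^{-1}e,\qquad\tau=(e^TG^{-1}e)^{-1},\qquad t_i=\tau y_i/\delta.$$

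Multiplying (12) by the right-hand side of (13) and using (15) proves (13). The sum of the matrices (12) is $B=G\otimes I+\tau ee^T\otimes(Y-I)$, which gives (14).

We next bound $B$ from below. With the orthogonal projection $\Pi=\tau G^{-1/2}ee^TG^{-1/2}$ we have

$$B=(G^{1/2}\otimes I)\big[(I-\Pi)\otimes I+\Pi\otimes Y\big](G^{1/2}\otimes I).$$

By (C3), it follows that $\|B^{-1}\|\le\|Y^{-1}\|/\gamma_*$.

It remains to bound the singular values of $B_i$. If $y_i=0$, then $t_i=0$ and (C1) applies. Let $y_i>0$. By (7) and (C2), $(G_i-a_ib_iG_i^{-T})/y_i$ is a contraction that fixes $e$, so its transpose also fixes $e$. With $p=\sqrt{a_ib_i}$, $h=pG_i^{-1}e$ and $\tilde h=pG_i^{-T}e$, we obtain

$$G_ie=y_ie+p\tilde h,\qquad G_ih=pe,\qquad G_i^Te=y_ie+ph,\qquad G_i^T\tilde h=pe.$$

The vectors $h$ and $\tilde h$ are orthogonal to $e$ by (15). They have unit length, since $p=e^TG_ih=p\|h\|^2$ and $p=\tilde h^TG_ie=p\|\tilde h\|^2$. The four identities show that $G_i$ maps $\operatorname{span}\{e,h\}$ onto $\operatorname{span}\{e,\tilde h\}$, and the orthogonal complement of the first plane onto that of the second.

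On the complements, $B_i$ agrees with $G_i\otimes I$, and (C1) applies. In the orthonormal bases $(e,h)$ and $(e,\tilde h)$, the remaining block of $B_i$ and its inverse are

$$\begin{bmatrix}y_iX&pI\\pI&0\end{bmatrix},\qquad\frac1{a_ib_i}\begin{bmatrix}0&pI\\pI&-y_iX\end{bmatrix},\qquad X=\Big(1-\frac\tau\delta\Big)I+\frac\tau\delta Y.$$

The Cauchy–Schwarz inequality gives $\tau\le e^TGe=\delta$, so $\|X\|\le1$. The norm of a block matrix is at most the norm of the matrix of its block norms, and $\left[\begin{smallmatrix}y_i&p\\p&0\end{smallmatrix}\right]$ has norm $b_i$. The block therefore has norm at most $b_i$, and its inverse has norm at most $1/a_i$. This settles the case $J=\emptyset$.

For general $J$, replace each subproblem $i\in J$ by two subproblems. The first has both constants equal to $w_i/2$. The second has both equal to $y_i/2$, and is omitted if $y_i=0$. This preserves $\beta$ and $\max_jw_j$, and the sum of the interval lengths becomes $\delta_J$. The new family has at most $2m$ members, and its threshold (1) is $\gamma_J$.

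Apply the case already proved to this family, and add together the pieces of each $i\in J$. They do not depend on $Y$. The singular values of their sum lie between $(w_i-y_i)/2=a_i$ and $(w_i+y_i)/2=b_i$. This completes the proof. $\square$

## 5. Cost of solving the decomposed problem

We can now prove the main result.

**Theorem 2.** *Fix $m\ge2$, constants $0<a_i\le b_i$ and $0<\gamma\le\beta$, and a set $J\subset\{1,\dots,m\}$.*

*(a) If $\gamma>\gamma_J$, there is a deterministic $J$-algorithm that attains $\|f-B\hat u\|\le\varepsilon\|f\|$ with at most $C\log(2/\varepsilon)$ calls, for every $N$, every tuple in $\mathcal C_N(\gamma)$, every $f$ and every $\varepsilon\in(0,1)$. The constant $C$ depends only on the fixed data.*

*(b) If $\gamma\le\gamma_J$ and $n=\lfloor N/(2m+1)^2\rfloor\ge1$, there are a unit vector $f$ and a probability distribution on $\mathcal C_N(\gamma)$ such that every $J$-algorithm making at most $q$ calls satisfies*

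$$\mathbb E\,\|f-B\hat u\|^2\ge1-\frac{q+1}{n}.\tag{16}$$

*Proof.* If $\gamma>\gamma_J$, then Lemma 1 or Lemma 2 applies. Each step of (6) multiplies the residual by $I-BP$ and uses a number of calls independent of $N$. This proves (a).

For (b), use Theorem 1 with $Y$ drawn from the Haar distribution on the orthogonal $n\times n$ matrices. The resulting tuple belongs to $\mathcal C_{dn}(\gamma_J)\subset\mathcal C_{dn}(\gamma)$. Fix a unit vector $g\in\mathbb R^n$ and set $f=\xi\otimes g/\|\xi\|$. To reach dimension $N$, append a diagonal block $b_iI$ to each $B_i$ and zeros to $f$. The added coordinates carry no information about $Y$ and cannot reduce the residual, so we omit them.

Let $x=(e^T\otimes I)\hat u/\|\xi\|$. Applying the contraction $\xi^T\otimes I/\|\xi\|$ to the residual and using (14) gives

$$\|f-B\hat u\|\ge\|g-Yx\|.\tag{17}$$

By (12) and (13), each product or solve with $B_i$ can be simulated by one product with $Y$. The adjoint calls need no products, because $t_i=0$ for $i\in J$. Thus $x$ is computed from at most $q$ products with $Y$.

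The rest is the argument of [4, Section 3]. Condition on the algorithm's random choices, and assume $q+1<n$, since otherwise (16) is trivial. Regard $x$ as one more query. Orthonormalize the queries in order, adding a new orthonormal vector whenever a query is dependent or missing. This gives orthonormal vectors $v_1,\dots,v_{q+1}$ whose span contains $x$, with each $v_j$ determined by $Yv_1,\dots,Yv_{j-1}$.

By invariance of the Haar distribution, $Yv_j$ is conditionally uniform on the unit sphere orthogonal to the earlier responses; see [4, Theorem 3.1]. Hence $(Yv_j)_j$ is a uniformly distributed orthonormal frame, and $\mathbb E(g^TYv_j)^2=1/n$. Since $Yx$ lies in the span of this frame,

$$\|g-Yx\|^2\ge1-\sum_{j=1}^{q+1}(g^TYv_j)^2.$$

Taking expectations and using (17) proves (16). $\square$

Since $mN$ products determine $B$, the order $N$ in part (b) is optimal for fixed $m$. The worst-case cost of halving the residual is therefore $O(1)$ when $\gamma>\gamma_J$ and $\Theta(N)$ when $\gamma\le\gamma_J$.

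**Remark 2.** *For $m=2$ and $J=\emptyset$, the setting of the solver in [1], the second term in (1) is at most half of the first. In the notation of [1], the necessary and sufficient condition becomes*

$$\gamma_{01}>\min\{\gamma_{12}-\gamma_{21},\ \gamma_{22}-\gamma_{11}\}.$$

Theorem 1 also limits what subproblem solvers can achieve when all adjoints are available.

**Corollary 1.** *Let $0<\gamma\le\gamma_*$. Suppose that an algorithm with $J=\{1,\dots,m\}$ attains relative residual $\varepsilon$ in $q$ calls, for every $N$, every tuple in $\mathcal C_N(\gamma)$ and every $f$. Then $q$ products with $Y$ or $Y^T$ suffice to attain relative residual $\varepsilon$ for every square system $Yx=g$ with singular values in $[\gamma/\gamma_*,1]$. For randomized algorithms the success probability is preserved.*

*Proof.* Normalize $g$ and embed $Y$ by Theorem 1 with $J=\emptyset$. By (12), (13) and their transposes, every call costs at most one product with $Y$ or $Y^T$. Inequality (17) does not use orthogonality of $Y$, and it transfers the residual bound. $\square$

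In particular, the lower bound of order $\kappa\log(1/\varepsilon)$ proved in [4, Section 2], for large condition number $\kappa$, small $\varepsilon$ and high dimension, carries over with $\kappa=\gamma_*/\gamma$.

## 6. Application to elliptic systems

The extremal decompositions also arise from differential operators. Assume that $\gamma_J>0$ and take $d$, $G_i$, $e$, $\xi$ and $t_i$ from Theorem 1. Let $U=V$ consist of the mean-zero functions in $H^1(\mathbb T^2;\mathbb C^d)$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$. We regard $U$ as a real Hilbert space with norm $\|\nabla u\|_{L^2}$, using normalized measure. With $D_\pm=\partial_1\pm\mathrm i\partial_2$, define

$$B_i(u,v)=\operatorname{Re}\int_{\mathbb T^2}\Big(\sum_{l=1}^2\overline{\partial_lv}^{\,T}(G_i-t_iee^T)\,\partial_lu+t_i\,D_+(e^Tu)\,\overline{D_-(e^Tv)}\Big).\tag{18}$$

These are weak forms of second-order systems with constant coefficients. The operators that they induce on $U$ have the form (12), where $Y$ multiplies the $k$-th Fourier coefficient by

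$$\frac{(k_1+\mathrm ik_2)^2}{|k|^2}=\exp(\mathrm i\vartheta_k),\qquad\vartheta_k=2\arg(k_1+\mathrm ik_2).$$

On each Fourier mode, $Y$ is a rotation of $\mathbb C=\mathbb R^2$. Theorem 1, applied mode by mode, shows that the forms (18) and their sum are elliptic and satisfy (3) with $\gamma=\gamma_J$. The same constants hold on every Galerkin space $U^M$ spanned by the modes with $0<|k|_\infty\le M$.

Let $\mathcal K_q(f)$ be the span of all vectors obtained from $f$ by at most $q$ successive operations of the form (4). It contains the output of every method that starts from $f$ and uses $q$ calls together with linear combinations. This includes the solver in [1] with zero initial guess.

**Theorem 3.** *Assume that $\gamma_J>0$ and $M>4(q+1)$. For the discretization of (18) on $U^M$ there is a unit vector $f\in U^M$ such that $\|f-B\hat u\|_U\ge1$ for all $\hat u\in\mathcal K_q(f)$.*

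*Proof.* We first find probability weights $\pi_k$ on the retained modes such that

$$\sum_k\pi_k\exp(\mathrm il\vartheta_k)=0,\qquad1\le l\le q+1.\tag{19}$$

If there were none, separation would give a real trigonometric polynomial $\psi$ of degree at most $q+1$ that has mean zero and is positive at every $\vartheta_k$. Its negative part $\psi_-$ would vanish at these nodes and have positive integral.

The modes with $|k|_\infty=M$ show that consecutive nodes on the circle are at most $2/M$ apart. Bernstein's inequality in $L^1$ [10, Chapter X] states that $\int|\psi'|\le(q+1)\int|\psi|$. Hence

$$\int\psi_-\le\frac2M\int|\psi'|\le\frac{2(q+1)}M\int|\psi|=\frac{4(q+1)}M\int\psi_-,$$

which contradicts $M>4(q+1)$. So the weights exist.

Let $g$ be the scalar function with Fourier coefficients $\sqrt{\pi_k}/|k|$. It has unit norm, and by (19) it is orthogonal to $Yg,\dots,Y^{q+1}g$. Set $f=\xi\otimes g/\|\xi\|$. By (12) and (13), and because $t_i=0$ for $i\in J$,

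$$\mathcal K_q(f)\subset\mathbb R^d\otimes\operatorname{span}\{g,Yg,\dots,Y^qg\}.$$

For $\hat u\in\mathcal K_q(f)$, the vector $Yx$ in (17) is therefore orthogonal to $g$, and $\|g-Yx\|\ge1$. $\square$

## 7. Conclusions

We found the exact range of stability constants in which black-box subproblem solvers can be combined into a dimension-independent solver, for any number of subproblems and any set of available adjoints. Inside this range one of two stationary iterations succeeds. Outside it, including on its boundary, the worst-case cost for fixed $m$ is of the same order as reading the whole matrix.

The removal of the adjoint equations in [1] thus leaves the solution unchanged but can change the worst-case complexity. These bounds concern the whole class (3) and do not conflict with the Oseen experiments in [1]. They show that, at or below the threshold, a proof of mesh independence must use more than the bounds (3). We have not determined the optimal convergence rate as $\gamma$ approaches the threshold from above.
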